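\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf The efficiency bound for a marginal model\\[2mm] with auxiliary information from many subgroups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Summary}\end{center}

He, Duan, Zhang and Li (2018) showed that known subgroup means of the response add a term to the information for the coefficients of a marginal model. Their number $K$ of subgroups is fixed. We determine how much of this term any estimator can recover when $K\to\infty$ and the average number of subjects per subgroup tends to $\lambda\in[0,\infty]$. We assume that the covariates are bounded and that the mean vector varies nondegenerately within subgroups. The subgroup densities are bounded above and below relative to a common measure, but are otherwise unrestricted. Under these and further regularity conditions we find the exact local asymptotic minimax risk. A single leave-one-out estimator attains it for every $\lambda$ and gives asymptotically valid Wald tests. The fixed-$K$ information is recovered in full when $\lambda=\infty$. For finite $\lambda$, it is recovered in full if and only if the optimal weight of a subgroup is determined by the subgroup's known description and mean. For every finite $\lambda$ there is a normal linear example in which the fixed-$K$ formula gives an arbitrarily large gain, while the best attainable gain is arbitrarily small.

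\vspace{5mm}
\noindent{\it Key words:} Auxiliary information; Efficiency bound; Generalized method of moments; Incidental parameters; Leave-one-out estimating function; Marginal model.

\section{Introduction}

A marginal model describes the mean of a vector of repeated measurements and leaves their dependence unspecified. Its coefficients are usually estimated by generalized estimating equations (Liang and Zeger, 1986) or by quadratic inference functions (QIF; Qu et al., 2000). When a census or a large study supplies the mean response in subgroups of the population, these means give further estimating equations. This idea appears in Imbens and Lancaster (1994), and related methods were developed by Chatterjee et al. (2016) and Huang et al. (2016). Hu et al. (2022) give efficiency bounds for a fixed number of external summaries.

He et al. (2018) brought the idea to the marginal model. With $K$ subgroups and $q$ visits, they combine $Kq$ auxiliary equations with the QIF equations by the generalized method of moments (GMM). For fixed $K$, the inverse of the asymptotic variance is the QIF information plus an auxiliary term. In their simulations four subgroups do markedly better than two, which invites the use of much finer tables. For children's test scores, as in their application, one might know the mean trajectory of every school and sample only a few children from each. However, the auxiliary term weights each subgroup by a matrix that depends on its covariate distribution. The table does not report this matrix, and a few subjects cannot estimate it consistently. It is therefore unclear how much of the gain remains.

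The closest earlier work concerns instrumental variables with many levels. Angrist et al. (1999) remove bias by leaving each subject out of its own instrument, and Hausman et al. (2012) develop this approach under heteroskedasticity. Hahn (2002) and Chioda and Jansson (2009) study optimality with normal homoskedastic errors. Koles\'ar (2018) drops normality and optimizes within a class of minimum distance estimators. Wiemann (2023) attains the oracle variance when the optimal instrument takes finitely many values and the groups grow. Van der Laan et al. (2025) develop an efficiency theory for linear functionals of a nonparametric structural function, with instruments that average over held-out members of a group. To our knowledge, this literature does not give the exact minimax risk over all estimators when the groups have bounded expected size and nonparametric distributions.

This paper obtains that risk for the marginal model. We assume bounded covariates, subgroup densities that are bounded above and below, and a mean vector that is nondegenerate within subgroups. The risk is local, in the sense that the empirical distribution of the subgroup laws is near a given limit. The lower bound rests on a completeness property: changing the mixture of subgroup laws, with the table held fixed, can hide all auxiliary information except that carried by leave-one-out estimating functions. For the upper bound we estimate the best such function, which can be nonlinear in the other members of the subgroup.

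Several ideas are borrowed. Treating incidental parameters through their empirical distribution follows Bickel and Klaassen (1986). Estimating functions that are unbiased for every value of an incidental parameter, and their relation to efficiency, are studied for panel models by Bonhomme (2012) and Bonhomme et al. (2025). In our problem the incidental parameter is an entire distribution. The regularization of the GMM weight matrix is adapted from Carrasco and Florens (2000).

Section 2 gives the model, the estimator and the main theorems. Section 3 computes the bound in an example, and Section 4 discusses its scope. The conditions and all proofs are in the Appendix.

\section{Main Results}

\subsection{Marginal Model and Many Subgroups}

We observe $n$ independent subjects from one population. A subject has a subgroup label $\kappa\in\{1,\dots,K\}$, further covariates $U\in\mathcal U$ and a response $Y\in\mathbb R^q$. The subgroup $\Omega_k=\{\kappa=k\}$ has a known description $z_k\in\mathcal Z$. The model is
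\[
\E(Y\mid\kappa=k,U=u)=\mu(z_k,u,\beta),\qquad \beta\in\mathcal B\subset\mathbb R^p,
\]
where $\mu$ is known. Typically $(z_k,u)$ determines a $q\times p$ design matrix $X$, and $\mu$ applies an inverse link to $X\beta$. As in the auxiliary equations of He et al. (2018), the mean is conditional on the covariates at all visits. The conditional covariance $\Sigma_{Y,k}(u)$ is unknown, and no variance function is imposed.

Fix a probability measure $\nu$ on $\mathcal U$ and write $\nu(f)=\int f\,d\nu$. The covariate distribution is
\[
P(\kappa=k,\ U\in du)=\frac{f_k(u)\,\nu(du)}{\sum_{j}\nu(f_j)},\qquad
f_k\in\mathcal F=\{f:b^{-1}\le f\le b\},
\]
where $b$ is a constant and the $f_k$ are unknown. The auxiliary information is the exact table
\[
\phi_k=\E(Y\mid\kappa=k),\qquad k=1,\dots,K.
\]
The subgroups may be schools, with $z_k$ the school-level covariates. They may also be $K$ equal intervals of one covariate. In that case $z_k$ gives the endpoints, and $U$ contains the relative position in the interval together with the remaining covariates. The number $K$ and the descriptions $z_k$ are prescribed for each $n$, while $p$ and $q$ are fixed.

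For a pair $(z,f)$ and a value of $\beta$, define
\begin{gather*}
\phi=\frac{\int\mu(z,u,\beta)f(u)\,\nu(du)}{\nu(f)},\qquad w=(z,\phi),\qquad \psi(u)=\mu(z,u,\beta)-\phi,\\
D(u)=\frac{\partial\mu(z,u,\beta)}{\partial\beta^T},\qquad B=\int Df\,d\nu,\qquad V=\int\psi\psi^Tf\,d\nu .
\end{gather*}
A subscript $k$ denotes the value at $(z_k,f_k)$. Thus $w_k$ is known, but $B_k$ and $V_k$ are not. Because the subgroups are disjoint, the auxiliary term in Theorem 1 of He et al. (2018) equals
\begin{equation}\label{source}
\sum_kB_k^TV_k^{-1}B_k\Big/\sum_k\nu(f_k).
\end{equation}
It corresponds to giving subgroup $k$ the weight $V_k^{-1}B_k$.

We next define the local risk. Under weak convergence of the measures $f\nu$, the set $\mathcal F$ is compact and metrizable. The {\it profile} $G_P$ of a population $P$ is the empirical distribution of the $K$ pairs $(z_k,f_k)$. Fix a reference coefficient $\beta_0$, a reference profile $G$ and a reference covariance function $\Sigma_Y(z,u)$. With $\mathrm{dist}$ a Prokhorov metric, put
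\[
\Delta(P)=\|\beta-\beta_0\|+\mathrm{dist}(G_P,G)+\max_k\sup_u\|\Sigma_{Y,k}(u)-\Sigma_Y(z_k,u)\|.
\]
For a fixed $c\ne0$, the risk of an estimator $T$ of $c^T\beta$ is
\[
R_n(T;\epsilon,M)=\sup_{P:\,\Delta(P)\le\epsilon}\E_P\min\{n(T-c^T\beta)^2,M\}.
\]
The neighbourhood approximately specifies how common each kind of subgroup is. It does not specify which subgroup is of which kind.

\subsection{A Leave-One-Out GMM Estimator}

The sample covariance matrix inverted by He et al. (2018) is singular as soon as one subgroup has fewer than $q$ sampled members. We therefore pool estimating functions across subgroups.

Let $\xi$ denote a finite unordered list of points of $\mathcal U$, with repetitions allowed, and let $|\xi|$ be its length. An {\it instrument} is a bounded measurable function $a(w,\xi)$ with values in $\mathbb R^q$. It defines the estimating function
\begin{equation}\label{loo}
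g_a(w,\xi,\beta)=\sum_{u\in\xi}a(w,\xi\setminus u)^T\{\mu(z,u,\beta)-\phi\},\qquad w=(z,\phi).
\end{equation}
Let $\xi_k$ list the covariates sampled in subgroup $k$. Then $g_a(w_k,\xi_k,\beta)$ has mean zero at the true $\beta$, whatever $f_k$ and $|\xi_k|$ are.

Call $a$ {\it $A$-stable} if $\|a\|\le A$ and replacing one point of $\xi$ changes $a$ by at most $A/(|\xi|+1)$. Put $\bar\xi=(|\xi|+1)^{-1}\sum_{u\in\xi}\delta_u$. Enumerate as $a_1,a_2,\dots$ all products of a coordinate vector of $\mathbb R^q$, a monomial in $w$, and finitely many moments of $\bar\xi$. The moment of order zero is allowed, as is the empty product. Enumerate as $e_1,e_2,\dots$ all products of a coordinate vector and a monomial in $(z,u)$. Choose $A_j\ge1$ so that $a_j$ is $A_j$-stable and $\|e_j\|\le A_j$.

Take any integers $d_n\to\infty$. Let $\Gamma_k(\beta)$ be the vector with the $2d_n$ entries
\[
\frac{g_{a_j}(w_k,\xi_k,\beta)}{2^jA_j},\qquad
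\frac1{2^jA_j}\sum_{i:\,\kappa_i=k}e_j(z_k,U_i)^T\{Y_i-\mu(z_k,U_i,\beta)\},\qquad j\le d_n,
\]
and let $\dot\Gamma_k=\partial\Gamma_k/\partial\beta^T$, with the table held fixed. Let $\widetilde\beta$ be the least squares estimator over $\mathcal B$, which ignores the table. With $N=\min(n,K)$ and $\alpha=N^{-1/10}$, define
\begin{gather*}
\widehat F=\frac1n\sum_k\dot\Gamma_k(\widetilde\beta),\qquad
\widehat S=\frac1n\sum_k\Gamma_k(\widetilde\beta)\Gamma_k(\widetilde\beta)^T,\\
\widehat H=\widehat F^T(\widehat S+\alpha I)^{-1}\widehat F,\qquad
\widehat W=(\widehat S+\alpha I)^{-1}\widehat F\widehat H^{-1}.
\end{gather*}
Set $\widehat W=0$ if $\widehat H$ is singular. The estimator and its variance estimator are
\[
\widehat\beta=\widetilde\beta-\widehat W^T\frac1n\sum_k\Gamma_k(\widetilde\beta),\qquad
\widehat\Sigma=\widehat W^T\widehat S\widehat W .
\]
Neither uses $\nu$, $b$ or the reference quantities.

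\subsection{Large Sample Properties}

Expectations of subgroup quantities will refer to $(z,f)\sim G$ and $\beta=\beta_0$, with the normalization $\E\nu(f)=1$. Define
\begin{gather*}
\mathcal I=\E\int D^T\Sigma_Y^{-1}Df\,d\nu,\qquad J_\infty=\E(B^TV^{-1}B),\\
J_0=\E\{\E(B\mid w)^T\,\E(V\mid w)^{-1}\,\E(B\mid w)\}.
\end{gather*}
The matrix $\mathcal I$ is the information bound without the table (Chamberlain, 1987), and it dominates the QIF information. The matrix $J_\infty$ is the limit of (\ref{source}) as $\Delta(P)\to0$. The matrix $J_0$ is Chamberlain's bound for the single conditional restriction $\E(\mu-\phi\mid z,\phi)=0$, which makes no further use of the labels.

For $0\le\lambda<\infty$, let $\E_\lambda$ denote expectation when $(z,f)\sim G$ and, given $(z,f)$, the list $\xi$ is a Poisson process with intensity $\lambda f\nu$. For $0<\lambda<\infty$, define $J_\lambda$ by
\begin{equation}\label{J}
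t^TJ_\lambda t=\sup_a\left[2\,\E_\lambda\{a(w,\xi)^TBt\}-\lambda^{-1}\E_\lambda\{g_a(w,\xi,\beta_0)^2\}\right],\qquad t\in\mathbb R^p .
\end{equation}
Lemma \ref{proj} shows that the right side is a finite quadratic form in $t$. Finally, put
\[
v_\lambda=c^T(\mathcal I+J_\lambda)^{-1}c,\qquad 0\le\lambda\le\infty .
\]

\begin{theorem}\label{lower}
Suppose that Conditions C1--C6 in the Appendix hold, so that in particular $K\to\infty$ and $n/K\to\lambda\in[0,\infty]$. Then, for all $\epsilon>0$ and $M>0$,
\[
\liminf_{n\to\infty}\ \inf_TR_n(T;\epsilon,M)\ \ge\ \left(\frac1{v_\lambda}+\frac{4\pi^2}M\right)^{-1}.
\]
The infimum is over all estimators based on the sample, the table and the reference quantities.
\end{theorem}

The proof changes the response distribution only by exponential tilting. If the reference distribution in C4 is normal, the bound therefore also holds when the responses are known to be normal with known covariance. If it is binary, the bound holds within the model for binary responses.

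\begin{theorem}\label{upper}
Suppose that Conditions C1--C6 hold, and let $P_n$ be populations with coefficients $\beta_n$ and $\Delta(P_n)\to0$. For every fixed $p_1\times p$ matrix $R$ of rank $p_1$,
\[
(R\widehat\Sigma R^T)^{-1/2}n^{1/2}R(\widehat\beta-\beta_n)\stackrel{\mathcal D}{\longrightarrow}N_{p_1}(0,I),
\qquad
\widehat\Sigma\le(\mathcal I+J_\lambda)^{-1}+o_p(1)I .
\]
Moreover, $\lim_{\epsilon\downarrow0}\limsup_nR_n(c^T\widehat\beta;\epsilon,M)\le v_\lambda$ for every $M$.
\end{theorem}

Let $n\to\infty$, then $\epsilon\to0$, and then $M\to\infty$. The two theorems identify $v_\lambda$ as the local asymptotic minimax risk. Theorem \ref{upper} also gives the Wald statistic a $\chi^2_{p_1}$ null limit. The next result compares the bound with the fixed-$K$ formula.

\begin{theorem}\label{compare}
Under Conditions C1--C5, the following statements hold.
\begin{enumerate}
\item[(a)] $J_\lambda$ is nondecreasing in $\lambda\in[0,\infty]$.
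\item[(b)] There is a constant $C$ such that, for $0<\lambda<\infty$,
\[
e^{-b\lambda}(J_\infty-J_0)\ \le\ J_\infty-J_\lambda\ \le\ C\lambda^{-1}I .
\]
\item[(c)] Let $\lambda<\infty$. Then $t^TJ_\lambda t=t^TJ_\infty t$ if and only if $V^{-1}Bt$ is almost surely a function of $w$. Moreover, $v_\lambda=v_\infty$ if and only if this holds for $t=(\mathcal I+J_\infty)^{-1}c$.
\end{enumerate}
\end{theorem}

Thus, when $K=o(n)$, the variance formula of He et al. (2018) can be improved only by replacing the QIF information with $\mathcal I$. When $n/K$ has a finite limit, their auxiliary term is out of reach unless the descriptions and the table already determine the weights.

The table can determine the weights in some directions and not in others. In a linear model, $B\beta_0=\nu(f)\phi$. If the within-subgroup covariance $V/\nu(f)$ is also the same in all subgroups, part (c) shows that no information is lost in the direction $t=\beta_0$.

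\section{An Example}

Consider the mean model used in the simulations of He et al. (2018),
\[
\mu_j=\beta_1X_{j1}+\beta_2X_2,\qquad j=1,\dots,q,
\]
with reference response distribution $N_q(\mu,I)$. Let $U=(X_{11},\dots,X_{q1},X_2)$, let $\nu$ be uniform on $\{-1,1\}^{q+1}$, and let $\mathcal Z$ be a single point. Under $G$, let
\[
f=1+\vartheta X_2,
\]
where $\vartheta$ has any distribution on $[-1/2,1/2]$. The subgroups then differ only in the mean $\vartheta$ of $X_2$.

Take $\beta_0=(\sigma,0)^T$ with $\sigma>0$, and let $\mathcal B$ be the closed ball of radius $\sigma/2$ about $\beta_0$. Conditions C1--C5 hold for sufficiently large $b$. We estimate $\beta_2$, so $c=(0,1)^T$. Least squares has asymptotic variance $1/q$. The best efficiency relative to least squares is therefore $\mathrm{RE}_\lambda=1/(qv_\lambda)$.

\begin{theorem}\label{example}
In this example,
\[
\mathrm{RE}_\infty=1+\frac{\E\vartheta^2}{\sigma^2},\qquad
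\mathrm{RE}_\lambda=1+\frac{\E_\lambda\{\E_\lambda(\vartheta\mid\xi)^2\}}{\sigma^2}\quad(0\le\lambda<\infty).
\]
Suppose further that $\vartheta=\pm\vartheta_0$ with equal probabilities, where $0<\vartheta_0\le1/2$, and that $\sigma^2=\vartheta_0^3$. Then
\[
\mathrm{RE}_\infty=1+\vartheta_0^{-1},\qquad
\mathrm{RE}_\lambda\le1+\lambda\vartheta_0+\lambda^2\vartheta_0^3 .
\]
In this two-point case, with $0<\lambda<\infty$ and $t=c$, the supremum in (\ref{J}) becomes strictly smaller if $g_a$ must be a sum of terms that each involve at most two subjects.
\end{theorem}

For any fixed finite $\lambda$, letting $\vartheta_0\to0$ sends the fixed-$K$ relative efficiency to infinity and the attainable relative efficiency to one. The last assertion shows that the usual jackknife instruments, which average a function over the other members of a subgroup, are not enough to reach the bound.

The example also shows that both types of decay in Theorem \ref{compare}(b) occur. The difference $\mathrm{RE}_\infty-\mathrm{RE}_\lambda$ is $\sigma^{-2}$ times the Bayes mean squared error for estimating $\vartheta$ from $\xi$. In the two-point case, a Chernoff bound for the majority rule bounds that error by $4\vartheta_0^2\exp[-\lambda\{1-(1-\vartheta_0^2)^{1/2}\}]$. If instead $\vartheta$ has density $2\cos^2(\pi\vartheta)$, the van Trees inequality bounds it below by $(4\lambda/3+4\pi^2)^{-1}$, since the information in $\xi$ is $\lambda/(1-\vartheta^2)$.

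\section{Discussion}

The value of a large table of subgroup means depends on how well the subgroup weights can be learned. They can be learned from the descriptions, from the table itself, and from the other sampled members of each subgroup. Theorems \ref{lower} and \ref{upper} show that, under our conditions, the functions (\ref{loo}) use all three sources as well as any procedure can.

We have assumed that the table is exact and describes the sampled population. Condition C2 excludes partitions so fine that some linear combination of the components of $\mu$ becomes nearly constant within subgroups. Condition C3 excludes very unequal subgroup probabilities. Finally, the instruments and the ridge parameter were chosen to allow one proof for all $\lambda$. We have not studied their performance in finite samples.

\section*{Appendix}

Matrix inequalities are in the positive semidefinite order. The letter $C$ denotes constants that do not depend on $n$, the subgroup or its size. The conditions are as follows, with $b\ge2$ fixed.

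\begin{enumerate}
\item[C1.] $\mathcal Z$ and $\mathcal U$ are compact subsets of Euclidean spaces. The set $\mathcal B$ is compact and convex, with $\beta_0$ in its interior. The function $\mu$ and its first two derivatives in $\beta$ are jointly continuous.
\item[C2.] For all $z$ and $\beta$, the covariance of $\mu(z,U,\beta)$ under $U\sim\nu$ is at least $b^{-1}I$.
\item[C3.] The populations considered are those with $f_k\in\mathcal F$, $\Sigma_{Y,k}(u)\ge b^{-1}I$ and $\E(\|Y\|^4\mid\kappa,U)\le b$.
\item[C4.] Under $G$, $2/b\le f\le b/2$ and $\E\nu(f)=1$. The function $\Sigma_Y$ is continuous and at least $2b^{-1}I$. It is the covariance of a kernel $Q(dy\mid z,u)$ with mean $\mu(z,u,\beta_0)$, with $\int\|y\|^4dQ\le b/2$, and with $\sup_{z,u}\int e^{c_0\|y\|}dQ<\infty$ for some $c_0>0$.
\item[C5.] $\mathcal I$ is positive definite, and $\E\int\|\mu(z,u,\beta)-\mu(z,u,\beta_0)\|^2\nu(du)>0$ for $\beta\ne\beta_0$.
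\item[C6.] $K\to\infty$, $n/K\to\lambda\in[0,\infty]$, and the empirical distribution of $z_1,\dots,z_K$ converges weakly to the $z$-marginal of $G$.
\end{enumerate}

These conditions imply that $w$ ranges over a compact set $\mathcal W$, that $\psi$ and $D$ are bounded, and that $V\ge b^{-2}I$. We fix a jointly measurable version of $(f,u)\mapsto f(u)$.

We use four standard inequalities.
\begin{itemize}
\item {\it Bounded differences} (Boucheron et al., 2013). If a function of $r$ independent variables changes by at most $A$ when one variable changes, its fourth central moment is at most $CA^4r^2$.
\item {\it Efron--Stein} (Boucheron et al., 2013). The variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling each variable.
\item {\it Hoeffding} (1948). A $U$-statistic of order $j$ in $r$ independent and identically distributed variables has variance at most $j/r$ times the variance of its kernel.
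\item {\it Van Trees} (Gill and Levit, 1995). Suppose a density is absolutely continuous in $s\in[-s_0,s_0]$, with mean-zero score and Fisher information at most $\bar\imath$. Under the prior density $s_0^{-1}\cos^2\{\pi s/(2s_0)\}$, every estimator of $s$ has mean squared error at least $(\bar\imath+\pi^2/s_0^2)^{-1}$.
\end{itemize}

\begin{lemma}\label{moments}
Fix $(z,f,\beta)$ and the corresponding $w$. Let $\xi$ consist of $r\ge1$ independent draws $U_i$ from $f\nu/\nu(f)$. If $a$ is $A$-stable and $a_{-i}=a(w,\xi\setminus U_i)$, then
\[
\E g_a=0,\qquad \E g_a^4\le CA^4r^2,\qquad
\left|\E g_a^2-r\,\E(a_{-1}^TVa_{-1})/\nu(f)\right|\le CA^2 .
\]
\end{lemma}

\noindent{\em Proof.}
The vector $\psi(U_i)$ has mean zero and is independent of $a_{-i}$, which gives the first claim. Changing one point changes its own term in $g_a$ by at most $CA$, and each other term by at most $CA/r$. Bounded differences gives the second claim.

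The diagonal terms of $\E g_a^2$ sum to $r\E(a_{-1}^TVa_{-1})/\nu(f)$. Let $\E_i$ integrate out $U_i$. In $\E\{a_{-1}^T\psi(U_1)\,a_{-2}^T\psi(U_2)\}$ we may replace $a_{-1}$ by $a_{-1}-\E_2a_{-1}$, because the discarded term depends on $U_2$ only through $\psi(U_2)$. We may then replace $a_{-2}$ by $a_{-2}-\E_1a_{-2}$ for the same reason. Both differences have norm at most $A/r$. Hence each off-diagonal term is at most $CA^2/r^2$ in absolute value. \qed

For the next two lemmas, fix $0\le\lambda<\infty$, $\beta=\beta_0$ and $t\in\mathbb R^p$. Put
\[
\Lambda(f,\xi)=e^{-\lambda\nu(f)}\prod_{u\in\xi}f(u),\qquad m(w,\xi)=\E\{\Lambda(f,\xi)\mid w\}.
\]
When $|\xi|=r$, both lie between $e^{-\lambda b}b^{-r}$ and $b^r$. With the convention $0^0=1$, define a finite measure $\rho$ on triples $(z,f,\xi)$ with $\xi$ nonempty by
\[
\int g\,d\rho=\sum_{r\ge1}\frac{\lambda^{r-1}}{r!}\,\E\int g\,\Lambda\,d\nu^r .
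\]
For $\lambda>0$ this integral is $\lambda^{-1}\E_\lambda(g;\,\xi\ne\emptyset)$. For $\lambda=0$, the measure $\rho$ is carried by lists of length one.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$. Let $\mathcal H\subset L^2(\rho)$ consist of the functions of $(w,\xi)$, and let $\mathcal G\subset\mathcal H$ be the closure of the linear space $\{g_a\}$. Define
\[
\theta=V^{-1}Bt,\qquad L=\sum_{u\in\xi}\theta^T\psi(u).
\]
The projection of $L$ on $\mathcal H$ is $\bar L=\E(L\Lambda\mid w)/m$. Let $g^*$ be its projection on $\mathcal G$.

\begin{lemma}\label{proj}
We have $\|L\|_\rho^2=t^TJ_\infty t$, $\langle L,g_a\rangle=\E_\lambda(a^TBt)$ and $\|g^*\|_\rho^2=t^TJ_\lambda t$.
\end{lemma}

\noindent{\em Proof.}
In $L^2$ and $Lg_a$, a product of terms indexed by two different points integrates to zero, because $\int\psi f\,d\nu=0$. The $r$ diagonal terms change the factor $\lambda^{r-1}/r!$ into $\lambda^{r-1}/(r-1)!$, which gives the other $r-1$ points their Poisson distribution. Therefore $\|L\|_\rho^2=\E(\theta^TV\theta)$ and $\langle L,g_a\rangle=\E_\lambda(a^TV\theta)$. These are the first two identities.

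Next, $\|g^*\|_\rho^2=\sup_a\{2\langle L,g_a\rangle-\|g_a\|_\rho^2\}$. For $\lambda>0$ this is (\ref{J}), which is quadratic in $t$ because $g^*$ is linear in $t$. For $\lambda=0$ it is $\sup_a\E\{2a(w)^TBt-a(w)^TVa(w)\}=t^TJ_0t$. \qed

We now construct changes in the subgroup laws that preserve the table. Let $\Pi_w$ be the orthogonal projection of $L^2(\nu)$ on $\mathcal L_w=\{h:\int\psi h\,d\nu=0\}$, so that
\begin{equation}\label{Pi}
\Pi_wh=h-\psi^T\Big(\int\psi\psi^Td\nu\Big)^{-1}\int\psi h\,d\nu .
\end{equation}
Put $\bar f_w=\E(f\mid w)$ and $f_w^h=\bar f_w+\Pi_wh$. Both belong to $\mathcal L_w$. By C2 and C4, there is $c_1>0$ such that $\|h\|_\infty\le c_1$ implies $3/(2b)\le f_w^h\le3b/4$. For such $h$, the pair $(z,f_w^h)$ has subgroup mean $\phi$.

Let $\mathcal T$ be the linear span of the functions
\[
\tau_{\gamma,h}(w,\xi)=\gamma(w)\,\frac{\Lambda(f_w^h,\xi)-\Lambda(\bar f_w,\xi)}{m(w,\xi)},
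\]
where $\gamma$ is bounded and measurable, and $h$ is continuous with $\|h\|_\infty\le c_1$. These functions grow at most geometrically in $|\xi|$, so they belong to $\mathcal H$.

\begin{lemma}\label{complete}
Every $g\in\mathcal H$ orthogonal to $\mathcal T$ belongs to $\mathcal G$. Consequently, $\bar L-g^*$ is in the closure of $\mathcal T$.
\end{lemma}

\noindent{\em Proof.}
Let $g_r(w,\cdot)$ be the restriction of $g$ to lists of length $r$, viewed as a symmetric function on $\mathcal U^r$. If $\lambda=0$, consider only $r=1$ throughout. The lower bound on $m$ gives, for almost every $w$,
\[
\sum_{r\ge1}\frac{\lambda^{r-1}}{r!}\,b^{-r}\int g_r^2\,d\nu^r<\infty .
\]
By the Cauchy--Schwarz inequality, the series in
\[
\Phi_w(h)=e^{-\lambda\nu(h)}\sum_{r\ge1}\frac{\lambda^{r-1}}{r!}\int g_r\,h^{\otimes r}\,d\nu^r
\]
converges uniformly on bounded subsets of complex $L^2(\nu)$. Thus $\Phi_w$ is continuous, and it is entire along every line.

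We have $\langle g,\tau_{\gamma,h}\rangle=\E[\gamma(w)\{\Phi_w(f_w^h)-\Phi_w(\bar f_w)\}]=0$ for every $\gamma$. Hence, outside one null set of values of $w$,
\[
\Phi_w(\bar f_w+\Pi_wh)=\Phi_w(\bar f_w)
\]
for all $h$ in a countable dense subset of the ball of radius $c_1$ in $C(\mathcal U)$. The identity extends to that ball by continuity, to $C(\mathcal U)$ by analyticity along lines, and to $L^2(\nu)$ by density. So $\Phi_w$ is constant on $\mathcal L_w$, and the constant is $\Phi_w(0)=0$.

For $h\in\mathcal L_w$, expand $e^{\lambda x\nu(h)}\Phi_w(xh)=0$ in powers of $x$. This gives $\int g_rh^{\otimes r}d\nu^r=0$ for each $r$. Since $g_r$ is symmetric, polarization yields $\Pi^{(1)}\cdots\Pi^{(r)}g_r=0$, where $\Pi^{(i)}$ applies $\Pi_w$ to the $i$th argument. Therefore
\[
g_r=\sum_{i=1}^r(I-\Pi^{(i)})\,\Pi^{(i+1)}\cdots\Pi^{(r)}g_r .
\]
By (\ref{Pi}), the $i$th term is $\psi(u_i)^T$ times a measurable function of $w$ and the other $r-1$ points. That function has $L^2(\nu^{r-1})$ norm at most $C\|g_r(w,\cdot)\|_{L^2(\nu^r)}$. Averaging over permutations of the points puts $g_r$ in the form (\ref{loo}), with a square integrable $a$ that is symmetric in its $r-1$ points.

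For fixed $r$, the density $m$ is bounded above and below. Truncating $a$ therefore shows that $g1\{|\xi|=r\}\in\mathcal G$. Summing over $r$ gives $g\in\mathcal G$. The last assertion follows because $\bar L-g^*$ belongs to $\mathcal H$ and is orthogonal to $\mathcal G$. \qed

\noindent{\em Proof of Theorem \ref{lower}}.
Write $v=v_\lambda$ and take $t=(\mathcal I+J_\lambda)^{-1}c$. Then $c^Tt=t^T(\mathcal I+J_\lambda)t=v$. Put $\beta_s=\beta_0+st$ for $|s|\le s_n$, where $4nv^2s_n^2=M$. Fix $\delta\in(0,1)$. All limits in this proof are uniform over $|s|\le s_n$.

If $\lambda<\infty$, Lemmas \ref{proj} and \ref{complete} let us choose $\tau=\sum_{j=1}^l\tau_{\gamma_j,h_j}$ such that
\begin{equation}\label{tau}
\|\bar L-\tau\|_\rho^2+\lambda be^{\lambda b}\|\bar L-\tau-g^*\|_\rho^2\le t^TJ_\lambda t+\delta .
\end{equation}
If $\lambda=\infty$, put $l=0$. We shall take $\delta'\in(0,\delta)$ small, and then $\eta>0$ small.

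\medskip\noindent{\it Step 1. Random populations whose table does not depend on $s$.}
By C6, a uniformly chosen $z_k$ can be coupled with a draw from the $z$-marginal of $G$ so that their distance tends to zero in probability. Hence there are laws $G_1,\dots,G_K$ on $\mathcal Z$ whose average is that marginal, and numbers $\epsilon_n\to0$, such that
\[
K^{-1}\sum_kG_k\{z:\|z-z_k\|>\epsilon_n\}\le\epsilon_n .
\]
Independently for each $k$, draw $z\sim G_k$ and $f\sim G(\cdot\mid z)$, and compute $w=(z,\phi)$ at $\beta_0$. Given $w$, the density $f$ has the same law as under $G$.

Call $k$ exceptional if $\|z-z_k\|>\epsilon_n$. In that case put $\tilde f=1$ and $\phi_k=\int\mu(z_k,u,\beta_0)\nu(du)$. Otherwise put $\phi_k=\phi$ and choose
\[
\tilde f=\begin{cases}
f&\text{with probability }1-2l\eta,\\
f_w^{h_j}&\text{with probability }\eta+s\gamma_j(w),\quad j=1,\dots,l,\\
\bar f_w&\text{with probability }\sum_{j}\{\eta-s\gamma_j(w)\}.
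\end{cases}
\]
These are probabilities when $\eta$ is small and $n$ is large. In either case, set $\psi_s(u)=\mu(z_k,u,\beta_s)-\phi_k$ and
\[
f_k=\tilde f\left\{1-\psi_s^T\Big(\int\psi_s\psi_s^T\tilde f\,d\nu\Big)^{-1}\int\psi_s\tilde f\,d\nu\right\}.
\]
Then $\int\psi_sf_k\,d\nu=0$, so the mean of subgroup $k$ at $\beta_s$ is exactly $\phi_k$.

By uniform continuity, $\int\psi_s\tilde f\,d\nu=o(1)$. Thus $f_k=\tilde f+o(1)$ uniformly, and $f_k\in\mathcal F$ for large $n$. For fixed $\tilde f$, the derivative $\partial_sf_k$ is uniformly bounded. When $k$ is not exceptional and $f$ is retained,
\begin{equation}\label{deriv}
\partial_sf_k=-f\theta^T\psi+o(1),\qquad \partial_s\nu(f_k)=o(1),
\end{equation}
again uniformly.

Draw the responses from the exponential tilt of $Q(\cdot\mid z_k,u)$ with mean $\mu(z_k,u,\beta_s)$. By C4 and the inverse function theorem, this tilt exists for small $s$, uniformly in $(z_k,u)$, and satisfies C3. Its covariance is $\Sigma_Y+o(1)$, and its information for $s$ is $t^TD^T\Sigma_Y^{-1}Dt+o(1)$.

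The pairs $(z_k,f_k)$ are independent elements of a compact metric space. Their average law is within $2l\eta+o(1)$ of $G$. For small $\eta$, the law of large numbers therefore gives $\Delta(P)\le\epsilon$ with probability tending to one. It also gives $K^{-1}\sum_k\nu(f_k)\ge1-2l\eta-o_p(1)$.

\medskip\noindent{\it Step 2. Information in a Poisson sample.}
Let $\lambda_n=(1+\delta')n/K$. Suppose that subgroup $k$ supplies a Poisson process $\xi_k$ with intensity $\lambda_nf_k\nu$, together with the responses. Reveal also the value of $w$ drawn for each $k$. These values determine the table, and their law does not depend on $s$. The densities $f_k$ are not revealed.

Given the covariates and $w$, the response law does not involve $f_k$. The information for $s$ is therefore the sum of a response part and a covariate part. The response part is $K\lambda_n\{t^T\mathcal It+O(\eta)+o(1)\}$.

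Suppose first that $\lambda=\infty$. The law of $\tilde f$ is then free of $s$, and revealing $\tilde f$ can only increase the information. By (\ref{deriv}), the covariate part is at most
\[
\lambda_n\sum_k\E\int\frac{(\partial_sf_k)^2}{f_k}\,d\nu=K\lambda_n\{t^TJ_\infty t+o(1)\}.
\]

Now let $\lambda<\infty$. Exceptional subgroups contribute at most $CK\lambda_n\epsilon_n$. For any other subgroup, the density of $\xi_k$ given $w$, relative to $\sum_{r\ge0}\lambda_n^r\nu^r/r!$, is
\[
m_k(w,\xi)=\E\Big\{e^{-\lambda_n\nu(f_k)}\prod_{u\in\xi}f_k(u)\ \Big|\ w\Big\}.
\]
With a dot for the derivative in $s$, its conditional information is $\lambda_nj_k(w)$, where
\[
j_k(w)=\sum_{r\ge0}\frac{\lambda_n^{r-1}}{r!}\int\frac{\dot m_k^2}{m_k}\,d\nu^r .
\]
For $|\xi|=r$ we have $m_k\ge C^{-r-1}$ and $|\dot m_k|\le C^{r+1}$.

The derivative $\dot m_k$ has two parts. By (\ref{deriv}), differentiating $f_k$ gives the leading term $-\E(L\Lambda\mid w)=-\bar Lm$. Differentiating the selection probabilities gives the leading term $\tau m$. More precisely,
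\[
|m_k-m|+|\dot m_k+(\bar L-\tau)m|\le C^{r+1}\{\delta'+\eta+o(1)\}.
\]
Here $C$ may depend on $\lambda$, $t$ and the chosen $\gamma_j,h_j$, but not on $\delta'$, $\eta$, $k$ or $w$. For the term $r=0$ of $j_k$, we use the fact that $m_k$ integrates to one:
\[
\dot m_k(w,\emptyset)=-\lambda_n\sum_{r\ge1}\frac{\lambda_n^{r-1}}{r!}\int\dot m_k\,d\nu^r .
\]
The factorials dominate all the geometric bounds. Hence, uniformly in $k$ and $w$,
\begin{equation}\label{jk}
j_k(w)=\int(\bar L-\tau)^2d\rho_w+\frac{\lambda}{m(w,\emptyset)}\Big\{\int(\bar L-\tau)\,d\rho_w\Big\}^2+O(\delta'+\eta)+o(1),
\end{equation}
where $\rho_w=\sum_{r\ge1}\lambda^{r-1}m\,\nu^r/r!$ has mass at most $b$.

Every $g_a$ is orthogonal to all bounded functions of $w$, and so is $g^*$. Thus $\int g^*d\rho_w=0$ almost surely, and we may subtract $g^*$ inside the braces in (\ref{jk}). Apply the Cauchy--Schwarz inequality there, and use $m(w,\emptyset)\ge e^{-\lambda b}$. The average over $k$ of the laws of $w$ is its law under $G$. By (\ref{tau}), the covariate part is therefore at most
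\[
K\lambda_n\{t^TJ_\lambda t+\delta+O(\delta'+\eta)+o(1)\}.
\]

In both cases, for small $\delta'$ and $\eta$ and large $n$, the total information is at most $(1+\delta)(v+2\delta)n$.

\medskip\noindent{\it Step 3. Return to a sample of size $n$.}
Take $\eta$ so small that also $(1+\delta')(1-2l\eta)>1$. The Poisson sample then contains at least $n$ subjects with probability tending to one. Given this event and the population, the first $n$ subjects in a random ordering are an independent sample from that population.

Given an estimator $T$, apply it to these subjects and the table, and project the result on the interval $\{c^T\beta_s:|s|\le s_n\}$. Call the result $T'$, and put $T'=c^T\beta_0$ if there are too few subjects. Projection does not increase the error, and $n(T'-c^T\beta_s)^2\le M$ always holds. By Step 1,
\[
\E_s\{n(T'-c^T\beta_s)^2\}\le R_n(T;\epsilon,M)+o(1),
\]
uniformly in $T$. Since $c^T\beta_s=c^T\beta_0+sv$, the van Trees inequality bounds the prior average of the left side below by
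\[
\frac{v^2}{(1+\delta)(v+2\delta)+4\pi^2v^2/M}.
\]
Let $n\to\infty$ and then $\delta\to0$. \qed

\noindent{\em Proof of Theorem \ref{upper}}.
Write $\beta=\beta_n$, $\Gamma_k=\Gamma_k(\beta)$ and $n_k=|\xi_k|$. Let $\E^*$ denote expectation given all the counts $n_k$. Given the counts, the subgroups are independent. Put
\[
F_n=n^{-1}\sum_k\E^*\dot\Gamma_k,\qquad S_n=n^{-1}\sum_k\E^*(\Gamma_k\Gamma_k^T).
\]
Define $H_n$, $W_n$ and $\Sigma_n$ from $F_n$ and $S_n$ by the formulas of Section 2.2.

\medskip\noindent{\it Step 1. Preliminary bounds.}
As a function of $\beta'$, the average least squares criterion minus its value at $\beta$ converges uniformly in probability to $\E\int\|\mu(z,u,\beta')-\mu(z,u,\beta_0)\|^2f\,d\nu$. By C5, $\widetilde\beta\to\beta_0$ in probability. The gradient at $\beta$ is $O_p(n^{-1/2})$. On shrinking neighbourhoods of $\beta_0$, the Hessian converges to the positive definite matrix $2\E\int D^TDf\,d\nu$. Hence $\widetilde\beta-\beta=O_p(n^{-1/2})$.

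Lemma \ref{moments}, C3 and the summable factors $2^{-j}$ give
\[
\E^*\Gamma_k=0,\qquad \E^*\|\Gamma_k\|^4\le Cn_k^2 .
\]
The first two derivatives of $\Gamma_k(\cdot)$ have norm at most $Cn_k$ on $\mathcal B$. None of these constants depends on $d_n$. Each subgroup has probability at most $b^2/K$, so $n^{-2}\sum_kn_k^2=O_p(N^{-1})$. It follows that
\[
n^{-1}\sum_k\|\Gamma_k\|^2=O_p(1),\qquad
n^{-1}\sum_k\|\Gamma_k(\widetilde\beta)-\Gamma_k\|^2=O_p(N^{-1}).
\]
The conditional Chebyshev inequality and the Cauchy--Schwarz inequality now give
\begin{equation}\label{matrices}
\|F_n\|+\|S_n\|\le C,\qquad \|\widehat F-F_n\|+\|\widehat S-S_n\|=O_p(N^{-1/2}).
\end{equation}

For $t\in\mathbb R^p$, define
\[
Z_k=\sum_{i:\,\kappa_i=k}\left\{\psi(U_i)^TV_k^{-1}B_kt-(Y_i-\mu_i)^T\Sigma_{Y,k}(U_i)^{-1}D(U_i)t\right\},
\]
where $\mu_i=\mu(z_k,U_i,\beta)$. As in Lemma \ref{proj}, only diagonal terms contribute to $\E^*(\Gamma_kZ_k)$, and this expectation equals $\E^*(\dot\Gamma_k)t$. Also $\E^*Z_k^2\le Cn_k\|t\|^2$. Therefore, for all vectors $x$,
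\begin{equation}\label{info}
(x^TF_nt)^2\le C\|t\|^2\,x^TS_nx .
\end{equation}

\medskip\noindent{\it Step 2. A lower bound for $H_n$.}
We use the identity
\begin{equation}\label{var}
t^TH_nt=\sup_x\{2x^TF_nt-x^T(S_n+\alpha I)x\}.
\end{equation}
Fix $x$ with finitely many nonzero entries. Then $x^T\Gamma_k=g_a+\sum_ie(z_k,U_i)^T(Y_i-\mu_i)$, where $a$ and $e$ are fixed linear combinations of the $a_j$ and the $e_j$. The two parts are uncorrelated. Replacing $\Sigma_{Y,k}$ by $\Sigma_Y(z_k,\cdot)$ causes an error $o(1)$, so
\[
2x^TF_nt-x^TS_nx=n^{-1}\sum_kn_k\,\zeta_{n_k}(z_k,f_k,\beta)+o(1).
\]
Here, with expectations as in Lemma \ref{moments},
\[
\zeta_r=\frac{2\E(a_{-1})^TBt}{\nu(f)}-\frac{\E g_a^2}r-\frac1{\nu(f)}\int(2e^TDt+e^T\Sigma_Ye)f\,d\nu .
\]

The functions $\zeta_r$ are uniformly bounded and continuous on $\mathcal Z\times\mathcal F\times\mathcal B$. Let $a^\infty$ be the value of $a$ when $\bar\xi$ is replaced by $f\nu/\nu(f)$. Then $\E\|a_{-1}-a^\infty\|^2\le C/r$. By Lemma \ref{moments}, $\zeta_r$ converges uniformly to a continuous function $\zeta_\infty$, whose first two terms are $\{2(a^\infty)^TBt-(a^\infty)^TVa^\infty\}/\nu(f)$.

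Let $p_k$ be the probability of subgroup $k$. We have $\max_k|Kp_k-\nu(f_k)|\to0$. The expectation of $n^{-1}\sum_kn_k\zeta_{n_k}$ is
\[
\sum_kp_k\,\E\,\zeta_{1+\mathrm{Bin}(n-1,p_k)}(z_k,f_k,\beta).
\]
If $\lambda<\infty$, Poisson approximation and convergence of the profiles show that this tends to $\E_\lambda\{\nu(f)\zeta_{1+|\xi|}(z,f,\beta_0)\}$. Moving one subject from subgroup $k$ to subgroup $k'$ changes the average by at most $C(1+n_k+n_{k'})/n$. The Efron--Stein inequality then bounds its variance by $O(1/n)$.

If $\lambda=\infty$, the size of the subgroup containing a given subject tends to infinity in probability. We may thus replace $\zeta_{n_k}$ by $\zeta_\infty$, and the law of large numbers gives the limit $\E\{\nu(f)\zeta_\infty\}$.

The expression in braces in (\ref{var}) therefore converges in probability to
\begin{equation}\label{limit}
-\E\int(2e^TDt+e^T\Sigma_Ye)f\,d\nu+
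\begin{cases}
2\langle L,g_a\rangle-\|g_a\|_\rho^2,&\lambda<\infty,\\
\E\{2(a^\infty)^TBt-(a^\infty)^TVa^\infty\},&\lambda=\infty .
\end{cases}
\end{equation}

We claim that the supremum of (\ref{limit}) over the available $a$ and $e$ is $t^T(\mathcal I+J_\lambda)t$. Polynomials $e$ approximate $-\Sigma_Y^{-1}Dt$ uniformly, which gives $t^T\mathcal It$.

Let $\mathcal M$ be the compact space of subprobability measures on $\mathcal U$. By the Stone--Weierstrass theorem, the span of the $a_j$ is dense in the continuous $\mathbb R^q$-valued functions on $\mathcal W\times\mathcal M$. It is hence dense in $L^2$ of every finite measure on that space. The measure $\bar\xi$ determines $\xi$ measurably, since its mass determines $|\xi|$. So every instrument is a Borel function of $(w,\bar\xi)$. For $\lambda<\infty$, the Cauchy--Schwarz inequality gives
\[
\|g_a\|_\rho^2\le C\,\E_\lambda\{(1+|\xi|)\|a(w,\xi)\|^2\}.
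\]
The available $g_a$ are therefore dense in $\mathcal G$, and Lemma \ref{proj} proves the claim. For $\lambda=\infty$, the claim follows because $V^{-1}Bt$ is a bounded measurable function of $w$ and $f\nu/\nu(f)$.

Thus $t^TH_nt\ge t^T(\mathcal I+J_\lambda)t-o_p(1)$ for each $t$. By (\ref{info}) and (\ref{var}), $0\le H_n\le CI$. Using finite nets of the unit sphere, we conclude that
\begin{equation}\label{H}
H_n\ge\mathcal I+J_\lambda-o_p(1)I .
\end{equation}

\medskip\noindent{\it Step 3. The limit distribution.}
By (\ref{H}), $H_n^{-1}=O_p(1)$. Since $W_n^TF_n=I$, taking $x=W_nt$ in (\ref{info}) gives $\Sigma_n\ge C^{-1}I$. In the other direction,
\[
\Sigma_n\le W_n^T(S_n+\alpha I)W_n=H_n^{-1}\le(\mathcal I+J_\lambda)^{-1}+o_p(1)I .
\]
From (\ref{matrices}) and the formula for a difference of inverses, we obtain
\begin{gather*}
\|W_n\|=O_p(\alpha^{-1}),\qquad\|\widehat H-H_n\|=O_p(N^{-1/2}\alpha^{-2}),\\
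\|\widehat W-W_n\|=O_p(N^{-1/2}\alpha^{-3}),\qquad\|\widehat\Sigma-\Sigma_n\|=O_p(N^{-1/2}\alpha^{-4}).
\end{gather*}
The three differences are $o_p(1)$. Taylor expansion and $\widehat W^T\widehat F=I$ give
\[
n^{1/2}(\widehat\beta-\beta)=-\widehat W^T\Big\{n^{-1/2}\sum_k\Gamma_k+O_p(n^{-1/2})\Big\}
=-n^{-1/2}\sum_kW_n^T\Gamma_k+o_p(1).
\]
Given the counts, the last sum has independent centred terms and covariance $\Sigma_n$. The sum of their fourth moments is at most $C\|W_n\|^4n^{-2}\sum_kn_k^2=o_p(1)$. Lyapunov's theorem, applied conditionally, proves the normal limit.

Taking $R=c^T$ gives $\limsup_n\E\min[n\{c^T(\widehat\beta-\beta)\}^2,M]\le v_\lambda$. This holds along every sequence or subsequence with $\Delta(P_n)\to0$. If the final assertion of the theorem failed, a diagonal choice of populations would contradict this bound. \qed

\noindent{\em Proof of Theorem \ref{compare}}.
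(a) Lemma \ref{proj} gives $J_\lambda\le J_\infty$. Restricting (\ref{J}) to instruments that depend only on $w$ gives $J_\lambda\ge J_0$. For the remaining comparison we use a variance reduction argument of the kind in Madiman and Barron (2007).

Let $0<\lambda<\lambda'<\infty$ and $x=\lambda/\lambda'$. Obtain $\xi$ from a Poisson process $\xi'$ with intensity $\lambda'f\nu$ by keeping each point with probability $x$. For an instrument $a$, let $a'$ be its average over this thinning. Then
\[
\E_{\lambda'}(a'^TBt)=\E_\lambda(a^TBt),\qquad \E\{g_a(\xi)\mid w,\xi'\}=x\,g_{a'}(\xi').
\]
Condition on $(z,f)$ and on $|\xi'|=r\ge1$. The second expression equals $\sum_jb_jT_j$, where the $b_j$ are $\mathrm{Bin}(r,x)$ probabilities and $T_j$ is the $U$-statistic of order $j$ with the centred kernel $g_a$. Let $\sigma_j^2$ be the variance of that kernel. The inequalities of Minkowski, Hoeffding and Cauchy--Schwarz give
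\[
\E\Big(\sum_jb_jT_j\Big)^2\le\Big\{\sum_jb_j(j/r)^{1/2}\sigma_j\Big\}^2\le x\sum_jb_j\sigma_j^2 .
\]
Averaging yields $\lambda'^{-1}\E_{\lambda'}g_{a'}^2\le\lambda^{-1}\E_\lambda g_a^2$. Hence $J_{\lambda'}\ge J_\lambda$.

(b) By Lemma \ref{proj}, $t^T(J_\infty-J_\lambda)t=\inf_a\|L-g_a\|_\rho^2$. In particular,
\begin{equation}\label{gap}
t^T(J_\infty-J_0)t=\inf_a\E[\{\theta-a(w)\}^TV\{\theta-a(w)\}].
\end{equation}
For $\lambda>0$, lists of length one contribute the same integrand multiplied by $e^{-\lambda\nu(f)}\ge e^{-b\lambda}$. This proves the left inequality.

For the right inequality, let $\|t\|=1$. The possible values of $(V/\nu(f),B/\nu(f))$ lie in a compact set on which $(V,B)\mapsto V^{-1}B$ is Lipschitz. Extend this map to a bounded Lipschitz map $\Theta$, and take
\[
a(w,\xi)=\Theta\Big(\int\psi\psi^Td\bar\xi,\ \int D\,d\bar\xi\Big)t .
\]
Given $(z,f)$ and $|\xi|=r$, the instrument $a-\theta$ is $C$-stable, and $\E\|a_{-1}-\theta\|^2\le C/r$. Lemma \ref{moments} bounds the conditional second moment of $g_a-L$ by a constant that does not depend on $\lambda$. The mass of $\rho$ is at most $1/\lambda$, so $\|g_a-L\|_\rho^2\le C/\lambda$.

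(c) Since $V\ge b^{-2}I$, the quantity (\ref{gap}) vanishes exactly when $\theta$ is a function of $w$. Parts (a) and (b) extend this criterion to every finite $\lambda$. For $t=(\mathcal I+J_\infty)^{-1}c$,
\[
v_\lambda\ge2c^Tt-t^T(\mathcal I+J_\lambda)t=v_\infty+t^T(J_\infty-J_\lambda)t .
\]
Thus $v_\lambda=v_\infty$ forces the last term to vanish. Conversely, if it vanishes, then $(J_\infty-J_\lambda)t=0$. Hence $(\mathcal I+J_\lambda)t=c$ and $v_\lambda=v_\infty$. \qed

\noindent{\em Proof of Theorem \ref{example}}.
Let $X_1=(X_{11},\dots,X_{q1})^T$, and let $\mathbf 1$ be the vector of $q$ ones. Direct calculation gives
\[
\phi=0,\qquad\psi=\sigma X_1,\qquad V=\sigma^2I,\qquad B=(0,\ \vartheta\mathbf 1),\qquad\mathcal I=qI .
\]
So $J_\infty=\mathrm{diag}(0,\,q\sigma^{-2}\E\vartheta^2)$.

For finite $\lambda$, put $a^*(\xi)=t_2\sigma^{-2}\E_\lambda(\vartheta\mid\xi)\mathbf 1$. This instrument depends only on the values of $X_2$ in the list. Let $a$ be any instrument and let $i\ne j$. The product $(a^*_{-i})^T\psi(U_i)\,a_{-j}^T\psi(U_j)$ depends on the vector $X_1$ of subject $j$ only through $\psi(U_j)$. That vector is centred and independent of all other variables, so the product integrates to zero. The diagonal terms give
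\[
\langle g_{a^*},g_a\rangle=\E_\lambda(a^TVa^*)=\E_\lambda(a^TBt)=\langle L,g_a\rangle .
\]
Hence $g^*=g_{a^*}$, and $t^TJ_\lambda t=t_2^2q\sigma^{-2}\E_\lambda\{\E_\lambda(\vartheta\mid\xi)^2\}$. The formulas for the relative efficiencies follow.

In the two-point case, let $Z$ be the sum of the values of $X_2$ in $\xi$, and put $x=\operatorname{artanh}\vartheta_0$. Bayes' formula gives $\E_\lambda(\vartheta\mid\xi)=\vartheta_0\tanh(xZ)$. Since $Z$ is an integer, $|\tanh(xZ)|\le\vartheta_0|Z|$. Also $\E_\lambda Z^2=\lambda+\lambda^2\vartheta_0^2$. This proves the bound on $\mathrm{RE}_\lambda$.

Finally, for signs $y_1,y_2,y_3$, the multilinear expansion of $\tanh\{x(y_1+y_2+y_3)\}$ contains $y_1y_2y_3$ with coefficient $(\tanh3x-3\tanh x)/4\ne0$. On lists of length four, $g^*$ therefore contains a monomial involving all four subjects. Sums of functions of at most two subjects form a finite-dimensional subspace on these lists, and this subspace does not contain $g^*$. For $\lambda>0$, every such list has positive $\rho$-measure, so $g^*$ is at a positive distance from the subspace. The objective in (\ref{J}) equals $\|g^*\|_\rho^2-\|g_a-g^*\|_\rho^2$, which proves the last assertion. \qed

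\section*{References}

\begin{description}
\item Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. {\it Journal of Applied Econometrics}, {\bf 14}, 57--67.
\item Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. {\it Advances in Applied Mathematics}, {\bf 7}, 55--69.
\item Bonhomme, S. (2012). Functional differencing. {\it Econometrica}, {\bf 80}, 1337--1385.
\item Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. {\it Econometric Theory}, {\bf 16}, 797--834.
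\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it Journal of Econometrics}, {\bf 34}, 305--334.
\item Chatterjee, N., Chen, Y. H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it Journal of the American Statistical Association}, {\bf 111}, 107--117.
\item Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. {\it Econometric Theory}, {\bf 25}, 793--805.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, {\bf 1}, 59--79.
\item Hahn, J. (2002). Optimal inference with many instruments. {\it Econometric Theory}, {\bf 18}, 140--168.
\item Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. {\it Quantitative Economics}, {\bf 3}, 211--255.
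\item He, J., Duan, X., Zhang, S. and Li, H. (2018). Estimation of marginal model with subgroup auxiliary information. arXiv:1806.03087.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics}, {\bf 19}, 293--325.
\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
\item Huang, C. Y., Qin, J. and Tsai, H. T. (2016). Efficient estimation of the Cox model with auxiliary subgroup survival information. {\it Journal of the American Statistical Association}, {\bf 111}, 787--799.
\item Imbens, G. W. and Lancaster, T. (1994). Combining micro and macro data in microeconometric models. {\it Review of Economic Studies}, {\bf 61}, 655--680.
\item Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. {\it Journal of Econometrics}, {\bf 204}, 86--100.
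\item Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\it Biometrika}, {\bf 73}, 13--22.
\item Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. {\it IEEE Transactions on Information Theory}, {\bf 53}, 2317--2329.
\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\it Biometrika}, {\bf 87}, 823--836.
\item van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
\item Wiemann, T. (2023). Optimal categorical instrumental variables. arXiv:2311.17021.
\end{description}

\end{document}
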